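# A Speed Limit for the RL Perceptron: Exact Learning Curves under Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RL perceptron describes policy learning through differential equations for one particular update rule. We determine how much faster any agent with subquadratic memory can learn. The setting has independent Gaussian inputs, a random teacher, a known end-of-episode reward and a fixed episode length $T$, with dimension $D\to\infty$ and $O(D)$ episodes. We prove that no agent keeping $o(D^2)$ bits between episodes can beat one scalar differential equation, however it explores and however much it computes. A modulated Hebbian student with $O(D\log D)$ bits attains the bound. When $n$ of the $T$ decisions must be correct, the optimal error after $\alpha D$ episodes is asymptotic to $0.883/(T\alpha)$ at large $\alpha$ for every $n$, so the speed-accuracy trade-off disappears at leading order. We also construct a hard phase. For a monotone reward that pools many attempts of length $\ell$, reaching a fixed accuracy takes $\Theta(D2^\ell/\ell^3)$ episodes with subquadratic memory, while about $D\log_2\ell$ suffice with quadratic memory and unlimited computation.

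## I. Introduction

An agent that receives one reward for many decisions must work out which of them mattered. Patel, Lee, Sarao Mannelli, Goldt and Saxe [1] introduced the RL perceptron to study this problem in high dimensions. They derived ordinary differential equations (ODEs) for a Hebbian analogue of REINFORCE and optimised its schedules. They also found that lax rewards buy early speed at the cost of late accuracy.

Those conclusions concern one algorithm. Another agent might learn a critic, train an ensemble, replay old episodes or make mistakes on purpose. It need not be described by any finite set of order parameters.

Our **goal** is a limit that covers all of these choices. We restrict only the number of bits carried between episodes. A perceptron stored at polynomial precision uses $O(D\log D)$ bits, and we allow any $o(D^2)$.

Our **approach** is to run a simple *shadow student* on the agent's own episodes. We prove that, given both the shadow student and the agent's memory, the teacher remains nearly an isotropic Gaussian centred on the shadow student. The memory therefore adds almost nothing to a vector whose dynamics we can bound.

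### A. Main results

For every end-of-episode reward and fixed $T$, we find the limiting optimal learning curve under subquadratic memory (Sec. III A). We then show that reward stringency does not affect the leading late-time error of this curve (Sec. III B). Finally, we give a monotone reward for which quadratic memory reduces the number of episodes per dimension doubly exponentially (Sec. III C).

### B. Further related work

**Learning from episodic feedback.** Kühn and Stamatescu [2] analysed a perceptron trained on feedback pooled over several decisions. For the $n$-of-$T$ reward with $n<T$, Patel et al. [3] recently found that the rule of [1], with constant learning rate and unconstrained weights, has error proportional to $(\log\alpha)^{-1/(T-n)}$. Mousavi-Hosseini and Erdogdu [4] prove worst-case bounds for outcome rewards that are tight up to logarithms. Singhvi et al. [5] compute exact Bayes regret in high-dimensional Gaussian bandits. Neither of the last two concerns memory.

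**Optimal on-line learning.** Kinouchi and Caticha [6] optimised the modulation of the supervised Hebbian update and obtained error $0.88/\alpha$. The Bayes error is $0.44/\alpha$ [7, 8]. Our algorithm extends their construction to episodes, and is related to Bayesian on-line and mini-batch learning [9, 10]. These works analyse or optimise specified families of algorithms. Our main contribution is the converse for arbitrary agents. At $T=1$, it shows that their factor of two is unavoidable with $o(D^2)$ bits.

**Memory lower bounds.** Raz [11] proved that learning parities needs quadratic memory or exponentially many samples. Sharan, Sidford and Valiant [12] proved that Gaussian linear regression to accuracy $\epsilon$ with $D^2/4$ bits needs $\Omega(D\log\log(1/\epsilon))$ samples. These results treat passive data and do not identify constants. We know of no earlier bound of this kind that determines a learning curve exactly. Our tools are standard: Han's inequality [13], the variational formula for relative entropy, and the posterior replicas of statistical physics.

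## II. The RL perceptron with bounded memory: setup and learning algorithm

The teacher is $w^*\sim\mathcal N(0,I_D)$. An episode presents independent inputs $x_1,\dots,x_T\sim\mathcal N(0,I_D)$, with correct decisions $y_t^*=\operatorname{sgn}(w^*\cdot x_t)$. The agent plays $y_t\in\{\pm1\}$ and, after the last step, receives
$$r=\Phi(y_1y_1^*,\dots,y_Ty_T^*).$$
The known function $\Phi$ takes values in any finite set. This includes the penalty, subtask and dense protocols of [1], provided their rewards are read only after the episode.

An *agent with $s$ bits* has a state in $\{0,1\}^s$ between episodes. Its action $y_t$ is any measurable function of that state and $x_1,\dots,x_t$. Its next state is any measurable function of the state, the whole episode and $r$. Its final state determines a policy $f:\mathbb R^D\to\{\pm1\}$, which need not be linear. All these maps may depend on the episode number and an independent random seed. The generalisation error is
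$$\epsilon_g=\Pr[f(x)\ne\operatorname{sgn}(w^*\cdot x)],$$
averaged over the teacher, the training and a fresh input.

### A. The gain of an episode

Fix margins $U\in\mathbb R^T$ and actions $y$. Let $\zeta\sim\mathcal N(0,I_T)$, and generate $r$ from the labels $y_t^*=\operatorname{sgn}(U_t+\zeta_t)$. Define
$$u=\mathbb E[\zeta\mid r],\qquad \psi(U,y)=\mathbb E|u|^2\le T.$$
A *rule* chooses each $y_t$ as a function of $U_1,\dots,U_t$. Its *gain* at overlap $q\in[0,1)$ is the average of $\psi$, and the best gain is
$$J(q)=\sup_{\text{rules}}\ \mathbb E\,\psi(U,y(U)),\qquad U\sim\mathcal N\Big(0,\frac{q}{1-q}I_T\Big).\tag{1}$$

The function $\psi$ is smooth in $U$. Writing $U$ as a multiple of a standard Gaussian shows, by dominated convergence, that $J$ is continuous. By symmetry, $\psi(0,y)=J(0)$ for every $y$. Hence $J(0)>0$ implies $J>0$ on $[0,1)$. If instead $J(0)=0$, then $\psi=O(|U|^2)$ and $J(q)=O(q)$ near zero.

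### B. The learning algorithm

Start from $w=0$ and $v=1$, and work in blocks of $\lceil\tau D\rceil$ episodes for a small $\tau>0$. Within a block, set $U_t=w\cdot x_t/\sqrt{vD}$ and play a rule with gain $j\ge J(1-v)-\tau$. Accumulate the sum below over the episodes $\mu$ of the block, and then update
$$w\leftarrow w+\frac{\sqrt v}{(1+\tau j)\sqrt D}\sum_{\mu,t}u_t^\mu x_t^\mu,\qquad v\leftarrow\frac{v}{1+\tau j}.\tag{2}$$

For a monotone reward in $\{0,1\}$, the update has a simple form. Given $(U,y)$, let $V$ be the probability of reward, and let $\iota_t$ be the probability that decision $t$ is pivotal for it. Write $\varphi$ and $\mathsf N$ for the standard normal density and distribution function. Since $\mathbb E[\zeta_tr]=y_t\varphi(U_t)\iota_t$,
$$u_t=\frac{r-V}{V(1-V)}\,\varphi(U_t)\,\iota_t\,y_t,\qquad \psi=\frac{\sum_t\varphi(U_t)^2\iota_t^2}{V(1-V)}.\tag{3}$$
Thus (2) keeps the Hebbian term $y_tx_t$ of [1]. It subtracts a critic $V$ from the reward and gives credit to decisions that are uncertain and likely to be pivotal.

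## III. Theoretical Results

We first state the general limit and then evaluate it for two families of rewards. The proofs are in the appendices.

### A. One ODE bounds every agent with subquadratic memory

Consider the equation
$$\frac{dq}{d\alpha}=(1-q)J(q),\qquad q(0)=0.\tag{4}$$
Its solution, and the corresponding error, are given by
$$\alpha_\Phi(q)=\int_0^q\frac{dx}{(1-x)J(x)},\qquad q_\Phi(\alpha)=\sup\{q:\alpha_\Phi(q)\le\alpha\},\qquad \epsilon_\Phi(\alpha)=\frac1\pi\arccos\sqrt{q_\Phi(\alpha)}.$$
Since $J\le T$, we have $q_\Phi(\alpha)<1$.

**Theorem 1.** *Fix $T$, $\Phi$ and $\alpha,\delta>0$. There is $c>0$ such that the following hold after $\lfloor\alpha D\rfloor$ episodes, for all large $D$.*

*(a) Every agent with at most $cD^2$ bits has $\epsilon_g\ge\epsilon_\Phi(\alpha)-\delta$.*

*(b) For small enough fixed $\tau$, algorithm (2), implemented with $O(D\log D)$ bits, has $\epsilon_g\le\epsilon_\Phi(\alpha)+\delta$.*

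The central step is Lemma 2 in Appendix B. Draw $k$ replicas of the teacher from its posterior after one block. An $s$-bit memory can carry only $s/k$ bits about each replica, beyond what the replicas reveal about one another. When $k$ is a small multiple of $D$, they reveal essentially only their common mean, and the shadow student already records that.

### B. Speed-accuracy trade-off

Let
$$c_\star=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\frac{\varphi(x)^2}{\mathsf N(x)\mathsf N(-x)}\,dx\approx0.7206.$$

**Theorem 2.** *Fix $1\le n\le T$, and reward an episode when at least $n$ decisions are correct. As $\alpha\to\infty$,*
$$\epsilon_\Phi(\alpha)\sim\frac{2}{\pi c_\star T\alpha}\approx\frac{0.883}{T\alpha}.$$
*The same asymptotic holds when all $T$ labels are revealed after each episode.*

Stringency does matter at the start. By (3), the initial slope $J(0)$ equals $2T/[\pi(2^T-1)]$ for $n=T$. For the majority reward it tends to $4/\pi^2$ as $T$ grows. The majority reward thus starts exponentially faster and loses nothing at leading order later. The agent spends its $T-n$ spare mistakes on decisions it is sure about, so that the reward reports on the doubtful one.

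Tuning the rule of [1] cannot reproduce this, according to its own ODEs. Take any return $G=\Phi$ shared by the steps of an episode. Let $\rho$ be the normalised overlap, $Q$ the squared student norm per dimension, and $P=1-\pi^{-1}\arccos\rho$. For unit-variance student and teacher fields $\lambda_t,\nu_t$, put $\xi_t=\operatorname{sgn}(\lambda_t)(\nu_t-\rho\lambda_t)$. At learning rate $\eta$, those ODEs give
$$\frac{d\rho}{d\alpha}=\frac{\eta}{T\sqrt Q}\,\mathbb E\Big[G\sum_t\xi_t\Big]-\frac{\rho\eta^2}{2TQ}\,\mathbb EG^2.$$
The variables $\mathbb E[\xi_t\mid y_ty_t^*]$ are independent and centred, with variance $(1-\rho^2)^2/[2\pi P(1-P)]$. Applying Cauchy–Schwarz and maximising over $\eta$ yields
$$\frac{d\rho^2}{d\alpha}\le\frac{(1-\rho^2)^2}{2\pi P(1-P)},\qquad\text{so}\qquad\epsilon_g\ge\frac{4-o(1)}{\pi\alpha}.$$
This holds for every schedule of learning rates, such returns and episode lengths. At fixed $T$, Theorem 2 improves on it by a factor $2c_\star T\approx1.44\,T$, and Theorem 1 rules out any further gain with subquadratic memory.

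### C. A hard phase

The hybrid-hard phase of [1] disappears when the penalty is removed. We now give an obstacle that no agent with subquadratic memory avoids.

Split an episode into $K=\lceil2^\ell\ln2\rceil$ attempts of length $\ell$. Give reward 1 if at least one attempt is entirely correct, and 0 otherwise. This is the tribes function of Ben-Or and Linial [14]. It is monotone, and random play is rewarded about half the time.

**Theorem 3.** *Fix a target error $\epsilon\in(0,1/2)$. For this reward, take $D\to\infty$ and then $\ell\to\infty$.*

*(a) The optimal number of episodes per dimension under subquadratic memory is $\alpha_\Phi(\cos^2\pi\epsilon)=\Theta(2^\ell/\ell^3)$, with constants depending only on $\epsilon$.*

*(b) An agent with $O_\ell(D^2)$ bits and unlimited computation reaches error $\epsilon$ within $(1+o(1))D\log_2\ell$ episodes.*

In particular, the memory scale $D^2$ in Theorem 1 cannot be raised.

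## IV. Concluding perspectives

At fixed episode length, the best learning curve under subquadratic memory is set by the finite-dimensional optimisation (1). Critics, credit assignment and deliberate mistakes all help, and (2) collects their whole benefit. Ensembles and replay buffers add nothing in this limit until they occupy order $D^2$ bits.

We have not determined the curve at memory $bD^2$ for general $b$. Our results also do not cover $T$ growing with $D$, feedback used within an episode, or action-dependent inputs.

## Appendix A: Entropy inequalities

Logarithms are natural unless marked, and $\gamma_d$ is the standard Gaussian measure on $\mathbb R^d$. We use the Donsker–Varadhan inequality
$$\mathbb E_Pf\le \mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f.\tag{A1}$$
Call $\xi$ *$\sigma^2$-subgaussian* under $Q$ if $\mathbb E_Qe^{\theta\cdot\xi}\le e^{\sigma^2|\theta|^2/2}$ for all $\theta$. Let $\Pi$ be an orthogonal projector of rank at most $k$. Averaging over $\theta\sim\mathcal N(0,\Pi/(2\sigma^2))$ gives $\mathbb E_Qe^{|\Pi\xi|^2/(4\sigma^2)}\le2^{k/2}$. Hence
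$$\mathbb E_P|\Pi\xi|^2\le4\sigma^2\big(\mathrm{KL}(P\|Q)+k\big).\tag{A2}$$

**Lemma 1.** *Let $\Delta=\mathrm{KL}(P_z\|\gamma_D)<\infty$. Let $X$ be a $p\times D$ matrix of independent $\mathcal N(0,1/D)$ entries, independent of $z$, with $1\le p\le D/2$. For an absolute constant $C$,*
$$\mathbb E\,\mathrm{KL}(P_{Xz\mid X}\|\gamma_p)\le\frac pD\Delta+\frac{Cp^2}{D}.$$

*Proof.* Han's inequality says that the average differential entropy of $p$ out of $D$ coordinates is at least $p/D$ times the joint entropy. Second moments are additive, so the average relative entropy of $p$ coordinates from $\gamma_p$ is at most $p\Delta/D$. Apply this in a uniformly random orthonormal basis. The row space of $X$ is uniform, so
$$\mathbb E\,\mathrm{KL}\big(P_{Xz\mid X}\,\|\,\mathcal N(0,XX^\top)\big)\le p\Delta/D.$$
Changing the reference measure to $\gamma_p$ adds
$$\tfrac12\mathbb E\big[|Xz|^2-|\Pi_Xz|^2-\ln\det XX^\top\big],$$
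where $\Pi_X$ projects onto the row space. The first two terms both have mean $(p/D)\mathbb E|z|^2$. Finally,
$$-\mathbb E\ln\det XX^\top=-\sum_{i=0}^{p-1}\mathbb E\ln(\chi^2_{D-i}/D)\le Cp^2/D.\qquad\square$$

## Appendix B: Proof of the lower bound

We prove Theorem 1(a). By conditioning on its seed, we may assume that the agent is deterministic.

**Constants.** Choose $q_1\in(q_\Phi(\alpha),1)$ with $\pi^{-1}\arccos\sqrt{q_1}\ge\epsilon_\Phi(\alpha)-\delta/2$, and put $v_{\min}=1-q_1$. By monotone convergence there is $\beta>0$ with
$$\int_0^{q_1}\frac{dx}{(1-x)(J(x)+\beta)}>\alpha.\tag{B1}$$
Choose $L$ so that a $\mathcal N(0,2I_T/v_{\min})$ vector has norm above $L$ with probability at most $\beta/T$.

For a large integer $B$, set
$$\tau=\alpha/B,\qquad h=\lceil\tau D\rceil,\qquad p=Th,\qquad k=\lceil\tau^2D\rceil,\qquad c=\tau^4.$$
We run $B$ blocks of $h$ episodes, with the agent ignoring any surplus episodes. Constants $C$ may depend on $T,\alpha,v_{\min},\beta,L$, but not on $\tau$, $D$ or the agent. We always take $D$ large given $\tau$. The notation $o(1)$ refers to $D\to\infty$ followed by $\tau\to0$, uniformly over agents and blocks.

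**The record.** After block $b$ we keep a countably valued record $S_b$. It contains the earlier records, the agent's state, a shadow student $w_b$ defined below, and the number
$$v_b=\lceil|w^*-w_b|^2\rceil/D.$$
The record is only an analytical device, and the agent does not see it. Put
$$z_b=(w^*-w_b)/\sqrt{v_b},\qquad\Delta_b=\mathrm{KL}(P_{z_b\mid S_b}\|\gamma_D).$$
Call the record *active* if $v_{\min}\le v_b\le2$ and $|w_b|^2\le2D$. An inactive record is never updated again. We always have $|z_b|^2\le D$, and an active record has $|z_b|^2\ge D-1/v_{\min}$.

We start with $w_0=0$. Then $\mathbb E\Delta_0\le H(v_0)+\frac D2\mathbb E\ln v_0=O(\ln D)$.

**One block.** Until (B8), condition on an active record and drop the index $b$. Write
$$\Lambda=\tau(\Delta+\tau D).$$
Let $X$ have the next block's inputs, divided by $\sqrt D$, as its $p$ rows. It is independent of $z$. Set $U=Xw/\sqrt v$ and $\zeta=Xz$, with parts $U_\mu,\zeta_\mu\in\mathbb R^T$ for episode $\mu$. The correct labels are $\operatorname{sgn}(U+\zeta)$.

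Let the transcript $\omega$ list all actions and rewards. In episodes with $|U_\mu|>L$, let it also list the correct labels. Write $\mathcal D=(X,\omega)$.

Given $X$, the transcript is a function of $\zeta$. Its level sets partition $\mathbb R^p$ into products $A=\prod_\mu A_\mu$, where $A_\mu$ is a union of orthants with vertex $-U_\mu$. The set $A$ is determined by $(U,\omega)$. Given $U$, there are at most $4^p$ possible transcripts.

Let $\gamma_A$ be $\gamma_p$ conditioned on $A$, and let $u$ be its mean. The mean of a standard normal restricted to a half-line with endpoint $a$ has size at most $1+|a|$. Therefore
$$|u_\mu|\le C(1+|U_\mu|),\qquad\mathbb E|u|^4\le Ch^2.\tag{B2}$$

Under $\gamma_A$, the vector $\zeta-u$ is $C$-subgaussian. It suffices to check each factor:

- If $|U_\mu|\le L$, then $\gamma_T(A_\mu)\ge1/C$, so $e^{|\zeta_\mu|^2/4}$ has bounded conditional mean.
- Otherwise $A_\mu$ is a single orthant. Its coordinates are independent truncated normals, and all their exponential tilts have variance at most one.

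Lemma 1 and the chain rule give
$$\mathbb E\,\mathrm{KL}(P_{\zeta\mid\mathcal D}\|\gamma_A)\le\mathbb E\,\mathrm{KL}(P_{\zeta\mid X}\|\gamma_p)\le C\Lambda.\tag{B3}$$
Let $\Pi$ be a random projector of rank at most $k$, conditionally independent of $\zeta$ given $\mathcal D$. Put $\bar u=\mathbb E[\zeta\mid\mathcal D]$. By (A2),
$$\mathbb E|\Pi(\zeta-u)|^2\le C\Lambda,\qquad\mathbb E|\bar u-u|^2\le C\Lambda.\tag{B4}$$
The second bound follows from the first by projecting onto $\bar u-u$.

**Lemma 2 (compression).** *Every countably valued function $M$ of $\mathcal D$ satisfies*
$$I(z;M)\le\frac{H(M)}k+\frac12\mathbb E|\bar u|^2+C\Lambda.$$

*Proof.* Given $\mathcal D$, draw $Z=(z^1,\dots,z^k)$ independently from the posterior of $z$. The chain rule gives
$$I(z^i;M)\le I(z^i;z^{<i})+I(z^i;M\mid z^{<i}).$$
Conditional independence gives
$$I(z^i;z^{<i})=I(z;\mathcal D)-I(z^i;\mathcal D\mid z^{<i}).$$
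Summing over $i$, and using $I(Z;\mathcal D)\ge I(Z;X)$, we obtain
$$kI(z;M)\le H(M)+kI(z;\mathcal D)-I(Z;X).\tag{B5}$$
Given $X$, the numbers $\gamma_p(A)$ sum to one over transcripts. By Gibbs' inequality,
$$I(z;\mathcal D)=H(\omega\mid X)\le\mathbb E\ln\frac1{\gamma_p(A)}.$$

We next bound $I(Z;X)$ from below. Fix $z^0$ of norm $\sqrt D$ in the direction of $w$, or in any direction if $w=0$. Put $\zeta^i=Xz^i$ and $Y=(\zeta^0,\dots,\zeta^k)$. Note that $\zeta^0$ determines $U$. The posterior is absolutely continuous, so $z^0,\dots,z^k$ are almost surely linearly independent.

Let $\phi_Z$ be the density that $Y$ would have if $X$ were independent of $Z$. Let $\phi$ be the standard Gaussian density on the same space. Summing over the possible transcripts, define
$$g(Y)=4^{-p}\phi(Y)\sum_\omega\prod_{i=1}^k\frac{\mathbf 1\{\zeta^i\in A(U,\omega)\}}{\gamma_p(A(U,\omega))}.$$
Its integral is at most one, so (A1) gives $I(Z;X)\ge\mathbb E\ln[g(Y)/\phi_Z(Y)]$. Under the actual joint law, all of $\zeta^1,\dots,\zeta^k$ lie in the realised set $A$. Thus
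$$I(Z;X)\ge k\,\mathbb E\ln\frac1{\gamma_p(A)}-p\ln4-\mathbb E\ln\frac{\phi_Z(Y)}{\phi(Y)}.$$
Substituting into (B5) cancels the terms containing $\gamma_p(A)$:
$$kI(z;M)\le H(M)+p\ln4+\mathbb E\ln\frac{\phi_Z(Y)}{\phi(Y)}.\tag{B6}$$

Let $\hat z^i$ be the projection of $z^i$ onto $\operatorname{span}(z^0,\dots,z^{i-1})$, and put $d_i=|z^i-\hat z^i|\le\sqrt D$. Let $\Pi_i$ project onto $\operatorname{span}(\zeta^0,\dots,\zeta^{i-1})$, which contains $X\hat z^i$. Factoring $\phi_Z$ into successive conditional densities gives
$$
\begin{aligned}
\ln\frac{\phi_Z(Y)}{\phi(Y)}&=\frac12\sum_{i=1}^k\Big[|\zeta^i|^2-\frac D{d_i^2}|\zeta^i-X\hat z^i|^2+p\ln\frac D{d_i^2}\Big]\\
&\le\frac12\sum_{i=1}^k\Big[|\Pi_i\zeta^i|^2+p\ln\frac D{d_i^2}\Big].
\end{aligned}
$$

Given $\mathcal D$, the vector $\zeta^i$ has mean $\bar u$ and is independent of $\Pi_i$. By (B4),
$$\mathbb E|\Pi_i\zeta^i|^2\le\mathbb E|\bar u|^2+\mathbb E|\Pi_i(\zeta^i-u)|^2\le\mathbb E|\bar u|^2+C\Lambda.$$

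For the logarithmic term, compare the law of $(z^{<i},z^i)$ with the law in which $z^i\sim\gamma_D$ is independent of $z^{<i}$. The relative entropy is $\Delta+I(z^i;z^{<i})\le\Delta+p\ln4$. Under the comparison law, a chi-squared moment and Stirling's formula give, for $1\le i\le k\le D/4$,
$$\mathbb E\exp\Big[\frac{|z^i|^2-D}{4}+\frac D4\ln\frac D{d_i^2}\Big]=\Big(\frac De\Big)^{D/4}\frac{\Gamma(D/4-i/2)}{\Gamma(D/2-i/2)}\le e^{Ck}.$$
Under the actual law, $|z^i|^2\ge D-C$. So (A1) yields
$$p\,\mathbb E\ln(D/d_i^2)\le C\frac pD(\Delta+p+k)\le C\Lambda.$$
Insert both estimates into (B6). The remaining term satisfies $p/k\le\Lambda$ for large $D$. $\square$

**The posterior stays Gaussian.** Define the next shadow student by
$$w'=w+\sqrt v\,[X^\top u],$$
where $[\cdot]$ rounds each coordinate to a multiple of $1/D$. Expand $|z-[X^\top u]|^2$, using (B2) and the standard operator norm bound $\mathbb E\|XX^\top-I\|^2\le Cp/D$. This gives
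$$D\Big(\frac{v'}v-1\Big)=|u|^2-2u\cdot\zeta+R,\qquad\mathbb E|R|\le C\tau^{3/2}D.\tag{B7}$$

Let $M$ consist of the agent's new state and $[X^\top u]$. The latter is a lattice vector with mean squared norm at most $CD$. Hence $H(M)\le\tau^4D^2+CD\ln D$, and $H(M)/k\le C\Lambda$. The positive integer $Dv'$ has mean at most $CD$, so its entropy is $O(\ln D)$. By Lemma 2, the new record satisfies
$$I(z;S')\le\tfrac12\mathbb E|\bar u|^2+C\Lambda.$$

Changing the Gaussian reference from $\mathcal N(w,vI)$ to $\mathcal N(w',v'I)$ gives the identity
$$\mathbb E\Delta'=\Delta+I(z;S')+\frac D2\mathbb E\ln\frac{v'}v+\frac12\mathbb E\big(|z'|^2-|z|^2\big).$$
The last term is at most $C$. Apply $\ln x\le x-1$ and (B7). The terms in $u$ and $\bar u$ combine into $\frac12\mathbb E|\bar u-u|^2$, which (B4) bounds. Therefore
$$\mathbb E\Delta'\le(1+C\tau)\Delta+C\tau^{3/2}D.\tag{B8}$$

Inequality (B8) holds trivially for inactive records. Averaging over records and iterating through the $\alpha/\tau$ blocks, we find
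$$\max_{b\le B}\mathbb E\Delta_b\le C\sqrt\tau\,D.\tag{B9}$$
From here on, expectations include the record, and block quantities are set to zero when it is inactive. By (B9), $\mathbb E\Lambda\le C\tau^{3/2}D$.

**The order parameters agree.** By (A2) and (B9), the component of $z_b$ along $w_b$ is $o(\sqrt D)$ in probability. Expanding $|w^*|^2=|w_b+\sqrt{v_b}z_b|^2$ then gives
$$|w_b|^2/D+v_b=1+o(1)\quad\text{in probability},\tag{B10}$$
whether or not the record is active. Hence
$$\hat q_b:=\frac{|w_b|^2}{|w_b|^2+Dv_b}=1-v_b+o(1)\quad\text{in probability}.$$
Extend $J$ to negative arguments by the constant $J(0)$. By uniform continuity, $J(\hat q_b)-J(1-v_b)\to0$ in mean on active records.

**The speed of the shadow student.** Given an active record, consider the reference law in which $\zeta\sim\gamma_p$ is independent of $X$. Condition on the earlier episodes and on the components of the current inputs orthogonal to $w$. The agent's actions are then a rule in the sense of (1), applied to margins of variance $\hat q/(1-\hat q)$. The extra labels in the transcript add at most $\beta$ to its gain. The conditional mean of $|u_\mu|^2$ is therefore at most $J(\hat q)+\beta$.

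Put $W=|u|^2-h(J(\hat q)+\beta)$. By (B2) and successive conditioning, the reference mean of $e^{\theta W}$ is at most $e^{Ch\theta^2}$ for $0\le\theta\le1/C$. Apply (A1) to $\theta W_+$ with $\theta=\tau^{1/4}$, and use (B3). Under the actual law,
$$\mathbb EW_+\le C\tau^{5/4}D.$$
Cauchy–Schwarz and (B4), with the projector onto $u$, also give
$$\mathbb E|u\cdot(\zeta-u)|\le C\tau^{5/4}D.$$
Thus (B7) implies, on active records,
$$v'\ge v-\tau v\big(J(1-v)+\beta\big)-R',\qquad R'\ge0,\qquad\mathbb ER'=\tau\,o(1).$$

For $v\ge v_{\min}$, define
$$F(v)=\int_v^1\frac{dx}{x(J(1-x)+\beta)},$$
and continue $F$ along its tangent below $v_{\min}$. It is decreasing, with a bounded and uniformly continuous derivative. Each block therefore raises $F(v)$ by at most $\tau+\tau\,o(1)+CR'$. Since $v_0\to1$ in probability, we obtain $F(v_B)\le\alpha+o(1)$ in probability.

By (B1), $F(v_{\min})>\alpha$, so $v_B>v_{\min}$ with probability $1-o(1)$. Equation (B10) excludes the other two ways of becoming inactive. With probability $1-o(1)$, the record is therefore active throughout and $\hat q_B\le q_1+o(1)$.

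**The final policy.** When the record stays active, $S_B$ determines the agent's policy. Apply Lemma 1 with $p=1$ to a fresh input $x$. By Pinsker's inequality and (B9), we may replace $x\cdot z_B/\sqrt D$ by an independent standard normal, at an average cost $o(1)$ in total variation.

After this replacement the best policy is $\operatorname{sgn}(w_B\cdot x)$, whose error is $\pi^{-1}\arccos\sqrt{\hat q_B}$. Hence
$$\epsilon_g\ge\pi^{-1}\arccos\sqrt{q_1}-o(1).$$
Choosing $B$ large, and then $D$ large, proves Theorem 1(a). $\square$

## Appendix C: Attaining the bound

We prove Theorem 1(b). If $J(0)=0$, then $J(q)=O(q)$, so $q_\Phi=0$. The algorithm keeps $w=0$ and has error $1/2$. Assume therefore that $J>0$.

We show by induction over blocks that $|w|^2/D$ and $w\cdot w^*/D$ both converge in probability to the deterministic number $1-v$. Put $z=(w^*-w)/\sqrt v$. The induction hypothesis gives $|z|^2/D\to1$ and $z\cdot w/D\to0$.

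Given $(w,w^*)$, the pairs $(U_\mu,\zeta_\mu)$ are independent Gaussians. Their laws converge in total variation to the law in Sec. II A. This includes the first block, where $U=0$ exactly.

Let $e=X^\top u$, with $u$ as in (2). In the limiting law, $\mathbb E[u_\mu\mid U_\mu]=0$ and $\mathbb E[u_\mu\cdot\zeta_\mu]=\mathbb E|u_\mu|^2=j$. Since $|u_\mu|\le C(1+|U_\mu|)$, the law of large numbers gives
$$e\cdot w/D\to0,\qquad e\cdot z/D\to\tau j,\qquad|u|^2/D\to\tau j.$$
The input components orthogonal to $w$ and $z$ are independent of $u$. They contribute $\tau j$ to the limit of $|e|^2/D$, so $|e|^2/D\to\tau j+\tau^2j^2$. After update (2), both overlaps converge to $1-v/(1+\tau j)$, which completes the induction.

Throughout, $v\ge e^{-T\alpha}$, and $J$ is continuous and positive on the corresponding compact interval. Each block therefore increases $\alpha_\Phi(1-v)$ by $\tau+o(\tau)$. The error of $\operatorname{sgn}(w\cdot x)$ tends to $\epsilon_\Phi(\alpha)$ as $D\to\infty$ and then $\tau\to0$.

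The algorithm stores $w$ and one running sum. Rounding their coordinates to multiples of $D^{-3}$ and clipping at $\pm D^3$ changes none of these limits. It needs $O(D\log D)$ bits. $\square$

## Appendix D: Evaluating the gain

**Proof of Theorem 2.** Write $v=1-q$. By Jensen's inequality, revealing all labels can only increase the gain. With all labels revealed, the gain is
$$T\,\mathbb E\frac{\varphi(U_1)^2}{\mathsf N(U_1)\mathsf N(-U_1)}\sim Tc_\star\sqrt v\qquad(v\to0).$$
This follows by dominated convergence, since the density of $U_1$ divided by $\sqrt v$ tends to $1/\sqrt{2\pi}$.

For a matching rule, call step $t$ *doubtful* if $|U_t|\le v^{-1/4}$. Prepare a list of $n-1$ instructions to play $\operatorname{sgn}U_t$ and $T-n$ instructions to play its opposite. At each non-doubtful step, use the next instruction. At doubtful steps, or if the list is exhausted, play $\operatorname{sgn}U_t$.

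Fix $t$ and a value $U_t=x$, and let $v\to0$. With probability tending to one, $t$ is the only doubtful step. On that event, exactly $n-1$ of the other decisions are correct with conditional probability tending to one. Thus $\iota_t\to1$ and $V\to\mathsf N(|x|)$. Applying Fatou's lemma to each term of (3) gives $\liminf J(q)/\sqrt v\ge Tc_\star$.

Consequently $J(q)\sim Tc_\star\sqrt v$ and $\alpha_\Phi(q)\sim2/(Tc_\star\sqrt v)$. The result follows from $\arccos\sqrt q\sim\sqrt v$. $\square$

**Proof of Theorem 3(a).** We first bound $J$ from above for $q\le\ell^{-2}$. Each $U_t$ then has variance at most $2/\ell^2$. Take a union bound over attempts and over sign patterns within an attempt. Except with probability $4^\ell e^{-8\ell}$, every attempt has $\sum_t|U_t|\le6$.

On that event, each attempt succeeds with probability $\Theta(2^{-\ell})$, whatever the actions. So $V$ is bounded away from 0 and 1, and $\iota_t=O(2^{-\ell})$. Equation (3) gives
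$$\psi=O(T4^{-\ell})=O(\ell2^{-\ell}).$$
The exceptional event contributes at most $T4^\ell e^{-8\ell}\le\ell2^{-\ell}$. Thus $J(q)=O(\ell2^{-\ell})$ on $[0,\ell^{-2}]$. This interval alone contributes $\Omega(2^\ell/\ell^3)$ to $\alpha_\Phi$.

We next bound $J$ from below for $q\le\cos^2\pi\epsilon$. Put $P=\frac12+\frac1\pi\arcsin\sqrt q$. Play $\operatorname{sgn}U_t$ in the first $K_1=\lceil P^{-\ell}\ln2\rceil\le K$ attempts, and its opposite in the others. Let $a_t=ry_t$ in the first $K_1$ attempts and $a_t=0$ elsewhere. Independence across steps gives
$$\mathbb E[a\cdot u]=\mathbb E[a\cdot\zeta]=K_1\ell\sqrt{\frac{1-q}{2\pi}}\,P^{\ell-1}(1-P^\ell)^{K_1-1}\big(1-(1-P)^\ell\big)^{K-K_1}=\Omega(\ell).$$
Also, $\mathbb E|a|^2\le K_1\ell\le2\ell P^{-\ell}$. By Cauchy–Schwarz, $J(q)=\Omega(\ell P^\ell)$. Since $2P\ge1+2\sqrt q/\pi$,
$$\alpha_\Phi(\cos^2\pi\epsilon)\le C_\epsilon\frac{2^\ell}{\ell}\int_0^1\Big(1+\frac{2\sqrt q}{\pi}\Big)^{-\ell}dq=O(2^\ell/\ell^3).\qquad\square$$

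**Proof of Theorem 3(b).** The agent always plays $+1$ and stores its data. Any unit vector, taken as a candidate teacher, predicts a reward for each episode.

Consider a candidate at angle $\theta$ from the teacher. A union bound shows that it mispredicts with probability at most $2K2^{-\ell}\ell\theta/\pi\le\ell\theta$. The probability that its prediction and the reward both vanish is
$$\big(1-2^{1-\ell}+2^{-\ell}(1-\theta/\pi)^\ell\big)^K.$$
This tends to $1/4$ uniformly over $\theta\ge\pi\epsilon/2$, while each vanishes separately with probability tending to $1/2$. Such distant candidates therefore mispredict with probability $1/2+o(1)$.

Store each input coordinate with a fixed symmetric finite quantiser. The coordinate errors are independent and centred, so their projection on any unit vector has the variance of a single error. A fine enough quantiser, depending only on $\ell$, thus changes any candidate's prediction with probability at most $1/\ln\ell$. Storing $N=O_\ell(D)$ episodes takes $O_\ell(D^2)$ bits.

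Take a net of the sphere with angular radius $1/(\ell\ln\ell)$ and size at most $(C\ell\ln\ell)^D$. Output the net point with the fewest mispredictions on the stored data.

With probability tending to one as $D\to\infty$, the point nearest the teacher makes at most $3N/\ln\ell$ mispredictions. By the Chernoff bound, a given distant point does this well with probability at most $2^{-(1-o(1))N}$. For a suitable $N=(1+o(1))D\log_2\ell$, a union bound excludes all distant points. The output then has error at most $\epsilon/2$ with probability tending to one. $\square$
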